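# Sharp Thresholds for Monotonic Policy Improvement without Interpolation in Entropy-regularized Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative value iteration changes its policy after every single Bellman backup, so its critic lags behind its policy. Its monotonic variants guard each update with policy interpolation and a rejection test. We ask when regularization alone is enough. Let $\gamma\ge1/2$ be the discount factor, $\alpha$ the exponent of the previous policy, and $\beta$ the inverse temperature. Suppose that backups are exact and the critic starts at the value of the first policy. If $\alpha>\sqrt\gamma$ and $\beta\le(\alpha^2-\gamma)^2/500$, then in every finite MDP the true regularized value is nondecreasing at every state and iteration, and interpolation cannot help. If $\alpha<\sqrt\gamma$ or $\beta\ge16(1-\gamma)^2$, monotonicity fails in some two-action MDP. With entropy weight $\tau$ and horizon $H=1/(1-\gamma)$, the KL weight needed to ensure monotonic improvement is therefore $\Theta(H^2+\tau H)$. From a zero critic, the worst-case total oscillation under the first condition is $\Theta(\beta H^3)$.

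## 1 Introduction

A reinforcement learning (RL) agent that is deployed while it learns should not get worse from one update to the next. Policy iteration has this property because it evaluates each policy completely before changing it. Value-based methods perform one backup per update. Their critic describes a blend of earlier policies, and the true return can fall even when every backup is exact.

Zhu and Matsubara (2020) address such *policy oscillation* in conservative value iteration (CVI), which is regularized by entropy and Kullback–Leibler (KL) terms. They use a bound on the distance between consecutive policies to choose an interpolation coefficient, and they reject updates whose expected advantage is negative. In their method regularization helps to size the safeguard. This leaves a prior question unanswered: **for which regularization weights is no safeguard needed?**

It is not evident that such weights exist. Smaller steps reduce the critic's lag, but they also reduce the improvement. At a given state and time, that improvement can be arbitrarily small compared with the largest critic error. A sup-norm perturbation argument thus gives monotonicity only up to an additive loss.

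In this paper we show that such weights exist, and we locate them. The threshold for $\alpha$ is exactly $\sqrt\gamma$, and the threshold for $\beta$ has order $(1-\gamma)^2$. Neither depends on the number of states or actions, on action gaps, or on mixing properties. The main tool is an inequality that the iteration preserves: from every state, the discounted variance of the policy update dominates the discounted square of the Bellman residual.

We first review related work and fix notation. We then present the guarantee, followed by hard instances that show its sharpness. The Appendix contains the proofs.

## 2 Related Work

Oscillation in approximate policy iteration was studied by Bertsekas (2011) and Wagner (2011). Kakade and Langford (2002) and Pirotta et al. (2013) prevent it by interpolating policies, with a coefficient computed from the true advantage. Zhu and Matsubara (2020) and Zhu, Kitamura and Matsubara (2021) adapt this idea to CVI, conditionally on a nonnegative expected advantage. Vaswani et al. (2023) give a condition on the current critic error under which an actor-critic step can improve. Our conditions involve only the parameters and the initial critic.

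CVI is due to Kozuno, Uchibe and Doya (2019) and contains dynamic policy programming (Azar, Gómez and Kappen 2012). Geist, Scherrer and Pietquin (2019) and Vieillard et al. (2020) interpret such methods as mirror descent. With *complete* evaluation, policy mirror descent is monotone at every step size (Cen et al. 2022; Xiao 2022).

The closest work on one-step evaluation is by Liu, Li and Wei (2025). They prove that a suitably initialized *critic* is monotone. Their Remark 3.1 points out that the *policy values* need not be, using an optimal initial policy with an incorrect critic. Jia and Lan (2026) also use a monotone critic, and Chen et al. (2026) prove linear convergence of the regularized scheme. To our knowledge, no earlier result gives parameters for which the policy values themselves are monotone in every MDP.

We borrow the monotone-critic observation. We also use the total-variance argument (Azar, Munos and Kappen 2013), which Kozuno et al. (2022) applied to regularized value iteration.

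## 3 Preliminary

### Value-based Reinforcement Learning

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal T,r,\gamma)$ with $r\in[0,1]$ and $\gamma\in[1/2,1)$, and let $H=1/(1-\gamma)$. Write

$$(\mathcal TV)(s,a)=\sum_{s'}\mathcal T(s'|s,a)V(s'),\qquad \langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a),$$

$$P_\pi V=\langle\pi,\mathcal TV\rangle,\qquad R_\pi=(I-\gamma P_\pi)^{-1}.$$

The matrix $R_\pi$ is nonnegative, with row sums $H$. Divergences and variances are taken over actions, so they are functions of the state. Products and inequalities of functions are pointwise.

Fix a full-support initial policy $\pi_0$ and a weight $\tau\ge0$. The value $V^\pi$ is the fixed point of

$$T_\pi V=\langle\pi,r+\gamma\mathcal TV\rangle-\tau\,\mathrm{KL}(\pi\|\pi_0).$$

For uniform $\pi_0$ this is the entropy-regularized value up to a constant. For $\tau=0$ it is the ordinary return.

### Entropy-regularized RL

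Given a KL weight $\sigma\ge0$ with $\tau+\sigma>0$, put $\alpha=\sigma/(\tau+\sigma)$ and $\beta=1/(\tau+\sigma)$. As in Kozuno, Uchibe and Doya (2019), $\alpha$ is the exponent of the previous policy. The iteration is

$$
\begin{aligned}
Q_k&=r+\gamma\mathcal TV_k,\\
\pi_{k+1}&\propto\pi_k^{\alpha}\,\pi_0^{1-\alpha}\exp(\beta Q_k),\\
V_{k+1}&=T_{\pi_{k+1}}V_k-\nu\sigma\,\mathrm{KL}(\pi_{k+1}\|\pi_k).
\end{aligned}\tag{1}
$$

The choice $\nu=1$ is CVI, and $\nu=0$ is KL policy mirror descent with one-step temporal-difference evaluation. Our results hold for every $\nu\in[0,1]$. We abbreviate $T_{\pi_k},P_{\pi_k},R_{\pi_k}$ to $T_k,P_k,R_k$.

Throughout, the initial critic satisfies

$$V_0\ge0,\qquad 0\le T_0V_0-V_0\le\omega\quad\text{for some }\omega\in[0,1].\tag{2}$$

The *warm start* $V_0=V^{\pi_0}$ has $\omega=0$. The *cold start* $V_0=0$ has $\omega=1$, and $V_0=T_0^{\,j}0$ has $\omega=\gamma^j$.

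### Lower Bounds on Policy Improvement

The partial update considered by Zhu and Matsubara is

$$\pi_{k,\zeta}=(1-\zeta)\pi_k+\zeta\pi_{k+1},\qquad\zeta\in[0,1].$$

We write $R_{k,\zeta}$ for its resolvent. Policies are compared through the following form of the performance difference lemma.

**Lemma 1** (Kakade and Langford 2002; Liu, Li and Wei 2025). *For every $\pi$ and $V$, $\;V^\pi-V=R_\pi(T_\pi V-V)$.*

Indeed, $V^\pi-V=\gamma P_\pi(V^\pi-V)+T_\pi V-V$.

## 4 Proposed Method

We analyze iteration (1) without modifying it. We first describe how the policy step and the critic's residual drive each other. We then give a tool for comparing nearby policies, and combine the two into an invariant.

### Tracking the Critic

Let $\rho=\beta H$. Define the scaled residual and increment

$$b_k=\beta(T_kV_k-V_k),\qquad d_k=\beta(V_{k+1}-V_k),$$

and the divergences

$$K_k^+=\mathrm{KL}(\pi_{k+1}\|\pi_k),\qquad K_k^-=\mathrm{KL}(\pi_k\|\pi_{k+1}),\qquad D_k=K_k^++K_k^-.$$

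The policy step is described by

$$h_0=\beta Q_0,\qquad h_{k+1}=\alpha h_k+\gamma\mathcal Td_k.$$

Its variances are $v_k=\mathrm{Var}_{\pi_k}(h_k)$ and $\hat v_k=\mathrm{Var}_{\pi_{k+1}}(h_k)$.

**Lemma 2.** *For all parameters, $\pi_{k+1}\propto\pi_ke^{h_k}$, and for every policy $\pi$,*

$$\beta(T_\pi V_k-V_k)=b_k+\langle\pi-\pi_k,h_k\rangle-(1-\alpha)\mathrm{KL}(\pi\|\pi_k).\tag{3}$$

*Moreover,*

$$d_k=b_k+K_k^-+(1-\nu)\alpha K_k^+,\qquad b_{k+1}=\gamma P_{k+1}d_k+\nu\alpha K_k^+.\tag{4}$$

*We have $0\le b_k\le d_k\le b_k+D_k$, $\;0\le V_k\le H$ and $0\le h_k\le\rho$. The quantities $v_k,\hat v_k,D_k$ are at most $\rho^2/4$, and any two of them are within a factor $e^\rho$.*

*Proof.* See the Appendix.

In the rest of this section we assume

$$\kappa:=\alpha^2-\gamma>0,\qquad\beta\le\kappa^2/500,\tag{5}$$

and we put $q=(1+\gamma)/2$.

**Lemma 3.** *Under (5), $R_kv_k\le2\rho^2$ and $d_k\le B:=\kappa^2/480$ for all $k$.*

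*Proof.* See the Appendix.

The direct bound on $R_kv_k$ is $H\rho^2/4$. Saving this factor of $H$ is needed to reach the correct threshold for $\beta$.

### Comparing Nearby Policies

The next lemma transfers an inequality from one policy to another. Its error terms are discounted sums from the state in question, so they are small wherever the policy change is small along the trajectory.

**Lemma 4.** *Let $\pi,\pi'$ have full support, $K=\mathrm{KL}(\pi\|\pi')$ and $\lambda>0$. Let $f,g\ge0$ be functions of the state.*

*(a) If $0\le R_\pi(f-g)\le\bar Z$ for a constant $\bar Z$, then*
$$R_{\pi'}g\le e^{\lambda\bar Z}R_{\pi'}(f+K/\lambda).$$

*(b) If $H(\lambda g+K)\le1$, then*
$$R_\pi g\le R_{\pi'}\Big[g+\frac K\lambda+\frac H\lambda(\lambda g+K)^2\Big].$$

*Proof.* See the Appendix.

### Monotonic Improvement without Interpolation

Intuitively, the gain from an update is quadratic in $h_k$, while the harm done by the lag is quadratic in $b_k$. In one iteration the first quantity can shrink by about $\alpha^2e^{-O(\beta H)}$. The discounted sum of the second shrinks by $\gamma$, apart from the new lag that the update creates. Condition (5) lets the gain stay ahead.

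**Lemma 5.** *Let $M=64/\kappa$ and $\theta_k=M\beta^2\omega^2q^k$. Under (5), for all $k$,*

$$R_k\big(v_k+\theta_k-Mb_k^2\big)\ge0,\tag{6}$$

*and for all $\zeta\in[0,1]$,*

$$M\,R_{k,\zeta}\,b_k^2\le R_{k,\zeta}\big[(1+0.252\kappa)v_k+(1+\kappa/900)\theta_k\big].\tag{7}$$

*Proof.* See the Appendix.

**Theorem 6.** *Assume (5). In every finite MDP, for all $k\ge0$ and $0\le\zeta\le\zeta'\le1$, at every state,*

$$V^{\pi_{k,\zeta'}}-V^{\pi_{k,\zeta}}\ \ge\ (\zeta'-\zeta)\left[\frac{R_{k,\zeta'}D_k}{4\beta}-9\beta H^2\omega^2q^k\right].$$

*In particular, with the warm start,*

$$V^{\pi_{k+1}}-V^{\pi_k}\ \ge\ \frac{R_{k+1}D_k}{4\beta}\ \ge\ 0 .$$

*Proof.* See the Appendix.

By (3), the gain predicted by the critic is $R_{k+1}(T_{k+1}V_k-T_kV_k)\le R_{k+1}D_k/\beta$. With the warm start, at least a quarter of this prediction is therefore realized at every state.

**Corollary 7.** *Assume (5).*

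*(a) With the warm start, $\zeta=1$ maximizes $V^{\pi_{k,\zeta}}$ at all states simultaneously.*

*(b) With the warm start and $\tau=0$, the expected advantage of $\pi_{k+1}$ over $\pi_k$ is nonnegative. This holds under the discounted state distribution of any $\pi_{k,\zeta}$, from any initial state. An exact rejection test therefore never rejects.*

*(c) With any start satisfying (2),*
$$\sum_{k\ge0}\big\|(V^{\pi_k}-V^{\pi_{k+1}})_+\big\|_\infty\le18\,\beta H^3\omega^2 .$$

*Proof.* See the Appendix.

**Remark.** These step sizes still give polynomial convergence. Take $\tau=\nu=0$, uniform $\pi_0$, and a start satisfying (2). Theorem 3.3 of Liu, Li and Wei (2025) gives

$$\|V^*-V^{\pi_k}\|_\infty\le\frac{H^2+H\|V_0\|_\infty+H\log|\mathcal A|/\beta}{k+1}.$$

With the warm start and $\beta=1/(500H^2)$, the policies improve monotonically and are $\varepsilon$-optimal after $O(H^3\log|\mathcal A|/\varepsilon)$ backups.

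## 5 Results on Hard Instances

Sharpness is shown on explicit instances with two actions and uniform $\pi_0$. In the warm-start instances, a downstream state is learned quickly, and the news reaches the initial state through a long corridor. When the initial state acts on this outdated information, too little improvement remains downstream to pay for the mistake.

**Theorem 8.** *Suppose that one of the following holds:*

*(a) $\alpha^2<\gamma$, with $\beta>0$ arbitrary;*

*(b) $\beta\ge16(1-\gamma)^2$, with $\alpha\in[0,1]$ arbitrary;*

*(c) $\alpha=1$ and $\beta>(1-\gamma)\log(1/\gamma)$.*

*Then there are a finite two-action MDP, a state $s_0$ and an iteration $k$ such that, with the warm start, $V^{\pi_{k+1}}(s_0)<V^{\pi_k}(s_0)$.*

*Proof.* See the Appendix.

Call $(\tau,\sigma)$ *safe* if the warm-started iteration satisfies $V^{\pi_{k+1}}\ge V^{\pi_k}$ for all $k$, all full-support $\pi_0$, and all finite MDPs with discount $\gamma$.

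**Corollary 9.** *The pair $(\tau,\sigma)$ is safe if $\sigma\ge2000H^2+4\tau H$. It is not safe if $\sigma<\max\{H^2/23,\ \tau H\}$.*

*Proof.* See the Appendix.

The entropy bonus thus raises the KL weight that a worst-case guarantee requires. Soft value iteration, the case $\sigma=0$, is unsafe at every temperature.

Finally, the warm start cannot be dropped, and Corollary 7(c) has the right order for the cold start.

**Theorem 10.** *Under (5), there is a finite two-action MDP in which the cold start gives*

$$V^{\pi_0}(s_0)-V^{\pi_{\lceil H\rceil}}(s_0)\ge2^{-15}\beta H^3 .$$

*Proof.* See the Appendix.

## 6 Discussion and Conclusion

After one initial policy evaluation, a KL weight of order $H^2+\tau H$ makes one-step value iteration improve monotonically at every state. No smaller order suffices. In this regime interpolation gains nothing. Under the conditions of Theorem 8, exact computation does not prevent oscillation, so a safeguard is needed for a worst-case guarantee.

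The results concern exact tabular backups. For $\tau>0$ they concern the regularized value, which is the objective that CVI optimizes. We have not settled the boundary case $\alpha=\sqrt\gamma$, or the best dependence of $\beta$ on $\kappa$ when $\kappa\ll1-\gamma$. It also remains open how the thresholds move when several backups are performed per update.

## Appendix

Under (5) we repeatedly use

$$\kappa\le1/H\le1/2,\qquad\rho\le\kappa/500,\qquad e^\rho\le1.002.$$

### Proof of Lemma 2

Write $\simeq$ for equality up to a function of the state. By (1),

$$\log(\pi_{k+1}/\pi_k)\simeq\beta Q_k-(1-\alpha)\log(\pi_k/\pi_0).\tag{8}$$

Subtracting consecutive instances gives

$$\log(\pi_{k+2}/\pi_{k+1})\simeq\alpha\log(\pi_{k+1}/\pi_k)+\gamma\mathcal Td_k.$$

By induction, $\log(\pi_{k+1}/\pi_k)\simeq h_k$. In particular, $\langle\pi_{k+1}-\pi_k,h_k\rangle=D_k$.

Identity (3) follows from (8), from $\beta\tau=1-\alpha$, and from

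$$\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi_k\|\pi_0)=\mathrm{KL}(\pi\|\pi_k)+\langle\pi-\pi_k,\log(\pi_k/\pi_0)\rangle.$$

Taking $\pi=\pi_{k+1}$ in (3) and subtracting $\nu\beta\sigma K_k^+=\nu\alpha K_k^+$ gives the first identity in (4). The second follows from

$$b_{k+1}=\beta(T_{k+1}V_{k+1}-T_{k+1}V_k)+\nu\alpha K_k^+.$$

Since $b_0\ge0$, (4) gives $0\le b_k\le d_k\le b_k+D_k$. By Lemma 1, $0\le V_0\le V_k\le V^{\pi_k}\le H$.

Define

$$w_0=\beta V_0,\qquad w_{k+1}=\alpha w_k+d_k.$$

By induction,

$$0\le w_k\le\beta V_k\le\rho,\qquad h_k=\alpha^k\beta r+\gamma\mathcal Tw_k.\tag{9}$$

Hence $0\le h_k\le\beta(1+\gamma H)=\rho$.

For $t\in[0,1]$ let $\mu_t\propto\pi_ke^{th_k}$. The derivative of $\langle\mu_t,h_k\rangle$ is $\mathrm{Var}_{\mu_t}(h_k)$, so

$$D_k=\int_0^1\mathrm{Var}_{\mu_t}(h_k)\,dt.$$

Each of these variances is at most $\rho^2/4$. Any two of the $\mu_t$ have ratio in $[e^{-\rho},e^\rho]$. The same holds for their variances, because $\mathrm{Var}_\mu(h)=\min_c\langle\mu,(h-c)^2\rangle$. ∎

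### Proof of Lemma 3

**Means.** Let $\eta_k=\langle\pi_k,h_k\rangle$ and $\hat\eta_k=\langle\pi_{k+1},h_k\rangle=\eta_k+D_k$. We claim that

$$\eta_k-b_k\ge\alpha w_k,\qquad\hat\eta_k-\nu K_k^+\ge w_{k+1}.\tag{10}$$

The first inequality holds at $k=0$, since $\eta_0-b_0=w_0$. If it holds at $k$, then by (4),

$$\hat\eta_k-\nu K_k^+\ge\alpha w_k+b_k+K_k^-+(1-\nu)K_k^+\ge\alpha w_k+d_k=w_{k+1}.$$

Also $\eta_{k+1}=\alpha\hat\eta_k+\gamma P_{k+1}d_k$. Thus

$$\eta_{k+1}-b_{k+1}=\alpha(\hat\eta_k-\nu K_k^+)\ge\alpha w_{k+1},$$

which proves (10) by induction.

**Variances.** By (9) and Jensen's inequality, $h_k^2\le\gamma^2\mathcal T(w_k^2)+2\beta\rho$. Together with (10), this gives

$$v_k\le2\beta\rho+\gamma^2P_kw_k^2-\alpha^2w_k^2,\qquad\hat v_k\le2\beta\rho+\gamma^2P_{k+1}w_k^2-w_{k+1}^2.\tag{11}$$

Since $\alpha^2>\gamma$, we have $v_k\le2\beta\rho-\gamma(I-\gamma P_k)w_k^2$. Applying $R_k$ yields $R_kv_k\le2\rho^2$.

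**Increments.** Put

$$y_k=\mathrm{Var}_{\pi_{k+1}}(\gamma\mathcal Td_k).$$

As $0\le d_k\le\rho$, we have $y_k\le\rho\gamma P_{k+1}d_k$. The recursion for $h_k$ gives $v_{k+1}\le2\hat v_k+2y_k$. By Lemma 2,

$$d_{k+1}\le\gamma P_{k+1}d_k+D_k+D_{k+1}\le\gamma(1+3\rho)P_{k+1}d_k+4\hat v_k.$$

Let $L_k=d_k+4w_k^2$. Using (11) and $\gamma(1+3\rho)\le q$, we obtain

$$L_{k+1}\le qP_{k+1}L_k+8\beta\rho.$$

Now $L_0\le\beta\omega+\rho^2/4+4\rho^2$ and $8\beta\rho/(1-q)=16\rho^2$. Therefore

$$d_k\le L_k\le\beta\omega+16\rho^2\le\kappa^2/480.\qquad∎$$

### Proof of Lemma 4

For a function $\phi$ of the state, let $Z=R_\pi\phi$ and $Y=e^{\lambda Z}$. The Gibbs variational inequality and Jensen's inequality give

$$\lambda P_\pi Z\le K+\log\langle\pi',e^{\lambda\mathcal TZ}\rangle\le K+\log P_{\pi'}Y.$$

Since $Z=\phi+\gamma P_\pi Z$,

$$\log Y\le\lambda\phi+K+\gamma\log P_{\pi'}Y.\tag{12}$$

**(a)** Take $\phi=f-g$, so that $1\le Y\le e^{\lambda\bar Z}$. By (12),

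$$Y(1-\lambda\phi-K)\le Ye^{-\lambda\phi-K}\le(P_{\pi'}Y)^\gamma\le1-\gamma+\gamma P_{\pi'}Y.$$

Hence

$$(I-\gamma P_{\pi'})(Y-1)\le Y(\lambda\phi+K)\le e^{\lambda\bar Z}(\lambda f+K)-\lambda g.$$

Apply $R_{\pi'}$ and use $Y-1\ge0$.

**(b)** Take $\phi=g$ and $u=H(\lambda g+K)\in[0,1]$. Then (12) reads $\log Y\le(1-\gamma)u+\gamma\log P_{\pi'}Y$. By convexity of the exponential,

$$Y\le(1-\gamma)e^u+\gamma P_{\pi'}Y.$$

Using $e^u\le1+u+u^2$, we get

$$(I-\gamma P_{\pi'})(Y-1)\le(\lambda g+K)+H(\lambda g+K)^2.$$

Apply $R_{\pi'}$ and use $\lambda Z\le Y-1$. ∎

### Proof of Lemma 5

Inequality (6) holds at $k=0$ because $0\le b_0\le\beta\omega$. Suppose that it holds at $k$. We prove (7) at $k$, and then (6) at $k+1$.

**Changing the policy.** By Lemma 3, the left side of (6) is at most

$$2\rho^2+H\theta_0\le2\rho^2+64\rho\beta/\kappa\le66\kappa^2/500^2=:\bar Z.$$

Apply Lemma 4(a) with $\pi=\pi_k$, $\pi'=\pi_{k,\zeta}$, $f=v_k+\theta_k$, $g=Mb_k^2$ and $\lambda=4/\kappa$. Here $e^{\lambda\bar Z}\le1+\kappa/900$. By convexity of the KL divergence, $K\le K_k^-\le1.002v_k$. Since

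$$(1+\kappa/900)(1+0.2505\kappa)\le1+0.252\kappa,$$

we obtain (7).

**Advancing the iteration.** Write $P=P_{k+1}$ and $R=R_{k+1}$. By Jensen's inequality, the variance $y_k$ defined above satisfies

$$y_k+(\gamma Pd_k)^2\le\gamma^2P(d_k^2).\tag{13}$$

Use $(a+b)^2\ge(1-t)a^2-b^2/t$ with $t=\kappa/8$ on the two centered summands of $h_{k+1}=\alpha h_k+\gamma\mathcal Td_k$. This gives

$$v_{k+1}\ge(1-\kappa/8)\alpha^2e^{-\rho}v_k-8y_k/\kappa\ge(\gamma+0.873\kappa)v_k-My_k.$$

By (4) and Lemma 3,

$$b_{k+1}^2\le(\gamma Pd_k)^2+2BD_k,\qquad d_k^2\le b_k^2+2BD_k.\tag{14}$$

The bound on $v_{k+1}$, the first inequality in (14), and (13) combine to give

$$v_{k+1}-Mb_{k+1}^2\ge(\gamma+0.873\kappa)v_k-M\gamma^2P(d_k^2)-2MBD_k.$$

Apply $R$, and note that $\gamma RP(d_k^2)=Rd_k^2-d_k^2\le Rd_k^2$. The second inequality in (14) then yields

$$R(v_{k+1}-Mb_{k+1}^2)\ge R\big[(\gamma+0.873\kappa)v_k-\gamma Mb_k^2-4MBD_k\big].$$

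We have $4MBD_k\le0.535\kappa v_k$. Using (7) with $\zeta=1$, the right side is at least

$$R\big[(0.873-0.535-0.252)\kappa v_k-\gamma(1+\kappa/900)\theta_k\big]\ge-R\,\theta_{k+1}.$$

The last step uses $\gamma(1+\kappa/900)\le q$. This is (6) at $k+1$. ∎

### Proof of Theorem 6

We may assume $\delta:=\zeta'-\zeta>0$. Write $R'=R_{k,\zeta'}$, and let $b^\zeta=\beta(T_{\pi_{k,\zeta}}V_k-V_k)$. By (3),

$$b^\zeta=b_k+\zeta D_k-(1-\alpha)\varphi(\zeta),\qquad\varphi(\zeta)=\mathrm{KL}(\pi_{k,\zeta}\|\pi_k).$$

The function $\varphi$ is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi'(1)=D_k$. Hence

$$b^{\zeta'}-b^\zeta\ge\alpha\delta D_k,\qquad0\le b^\zeta\le b_k+D_k.$$

By Lemma 1,

$$\beta(V^{\pi_{k,\zeta'}}-V^{\pi_{k,\zeta}})=R'b^{\zeta'}-R_{k,\zeta}b^\zeta\ge\alpha\delta R'D_k-(R_{k,\zeta}-R')b^\zeta.\tag{15}$$

To bound the last term, let $K=\mathrm{KL}(\pi_{k,\zeta}\|\pi_{k,\zeta'})$. We use three facts: KL is at most the $\chi^2$ divergence, $\pi_{k,\zeta'}\ge e^{-\rho}\max(\pi_k,\pi_{k+1})$, and $(x-y)^2/\max(x,y)\le(x-y)\log(x/y)$. They give

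$$K\le\delta^2\sum_a\frac{(\pi_{k+1}-\pi_k)^2}{\pi_{k,\zeta'}}\le1.002\,\delta^2D_k.$$

Apply Lemma 4(b) with $g=b^\zeta$ and $\lambda=4\delta$. Its hypothesis holds because

$$\lambda g+K\le\delta(4b_k+5.01D_k)\le4B+2\rho^2\le1/H.$$

Since $13HD_k\le13H\rho^2/4\le0.001$, we get

$$
\begin{aligned}
(R_{k,\zeta}-R')b^\zeta&\le\delta R'\big[0.2505D_k+8Hb_k^2+13HD_k^2\big]\\
&\le\delta R'\big[0.252D_k+8Hb_k^2\big].
\end{aligned}
$$

Now $8H/M\le1/8$ and $v_k\le1.002D_k$. So (7), applied at $\zeta'$, gives

$$8H\,R'b_k^2\le0.142\,R'D_k+9H^2\beta^2\omega^2q^k.$$

Finally $\alpha>\sqrt{1/2}>0.707$, and $0.707-0.252-0.142>1/4$. Substitute into (15) and divide by $\beta$. ∎

### Proof of Corollary 7

Part (a) is Theorem 6 with $\omega=0$ and $\zeta'=1$. Part (c) follows by summing Theorem 6 over $k$, since $\sum_kq^k=2H$.

For (b), let $Q^{\pi_k}=r+\gamma\mathcal TV^{\pi_k}$. For $\zeta>0$, Lemma 1 and Theorem 6 give

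$$\zeta\,R_{k,\zeta}\langle\pi_{k+1}-\pi_k,Q^{\pi_k}\rangle=V^{\pi_{k,\zeta}}-V^{\pi_k}\ge0.$$

The rows of $(1-\gamma)R_{k,\zeta}$ are the discounted state distributions of $\pi_{k,\zeta}$. The case $\zeta=0$ follows by continuity. ∎

### Proof of Theorem 8

The actions are $0$ and $1$. Write $S(\ell)=1/(1+e^{-\ell})$, and let $\mathrm{kl}(p)$ be the KL divergence of a Bernoulli($p$) law from the uniform one. Call a state *passive* if its two actions have the same reward and transition. At a passive state every $\pi_k$ is uniform and all KL terms vanish. A *$c$-sink* is an absorbing passive state with reward $c$. With the warm start, its critic value is always $cH$.

**The downstream state.** At a state $z$, action $a\in\{0,1\}$ pays $a$ and leads to an $a$-sink. Thus $Q_k(z,1)-Q_k(z,0)=H$, and

$$\pi_k(1|z)=S(\ell_k),\qquad\ell_k=\beta HN_k,\qquad N_k=\sum_{j<k}\alpha^j.$$

The true value is $u_k:=V^{\pi_k}(z)=F(\ell_k)$, where

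$$F(\ell)=HS(\ell)-\tau\,\mathrm{kl}(S(\ell)),\qquad F'(\ell)=S'(\ell)(H-\tau\ell).$$

We have $H-\tau\ell_k=H\alpha^k$, $\;\ell_{k+1}-\ell_k=\beta H\alpha^k$ and $S'(\ell)\le e^{-\ell}$. It follows that $u_1>u_0=H/2$ and

$$0\le u_{k+1}-u_k\le\beta H^2\alpha^{2k}e^{-\ell_k}.\tag{16}$$

**The corridor.** Let $c_0=z$. For $j\ge1$, let $c_j$ be a passive zero-reward state leading to $c_{j-1}$. Then

$$V^{\pi_k}(c_j)=\gamma^ju_k,\qquad V_k(c_j)=\gamma^jV_{\max(k-j,0)}(z).\tag{17}$$

**Cases (a) and (c).** Choose $n\ge1$ large enough that $\gamma^{n+1}u_0/2\le1$. At $s_0$:

- Action $0$ pays nothing and leads to $c_n$.
- Action $1$ pays $\gamma^{n+1}u_0/2$. It leads to $c_{n-1}$ with probability $\gamma/2$, and to a $0$-sink otherwise.

Under $\pi_k$, the true values of these actions are $\gamma^{n+1}u_k$ and $\gamma^{n+1}(u_0+u_k)/2$.

By (17), the critic rates the two actions equally for $k<n$. At $k=n$ it favors action $1$ by $\gamma^{n+1}\Delta/2$, where $\Delta=V_1(z)-V_0(z)$. By (4), $\Delta\ge K_0^-(z)/\beta>0$, and $\Delta$ does not depend on $n$. Hence

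$$\pi_n(1|s_0)=\tfrac12,\qquad p:=\pi_{n+1}(1|s_0)=S(\beta\gamma^{n+1}\Delta/2).$$

Dropping the nonpositive term $-\tau\,\mathrm{kl}(p)$, we obtain

$$\frac{V^{\pi_{n+1}}(s_0)-V^{\pi_n}(s_0)}{\gamma^{n+1}}\le(u_{n+1}-u_n)-\Big(p-\frac12\Big)\frac{u_1-u_0}2.$$

As $n\to\infty$, the subtracted term is asymptotic to a positive constant times $\gamma^n$. By (16), the first term is $O(\alpha^{2n})$ in case (a) and $O(e^{-\beta Hn})$ in case (c). In both cases it is $o(\gamma^n)$, so the value falls for large $n$.

**Case (b).** By case (a), we may assume $\alpha^2\ge\gamma$. Let $k=\lceil H\rceil$. At $s_0$:

- Action $1$ pays nothing and leads to $c_k$.
- Action $0$ pays $c=\frac58\gamma^{k+1}$ and leads to a $c$-sink.

For $j\le k$, the critic favors action $0$ by $G=\gamma^{k+1}H/8$. Thus $p_j:=\pi_j(1|s_0)=S(-\beta GN_j)$ for $j\le k+1$. In particular,

$$\frac{p_k}{p_{k+1}}=1+S(\beta GN_k)\big(e^{\beta G\alpha^k}-1\big)\ge1+\frac{\beta G\alpha^k}2.$$

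Since $H\ge2$, we have $\gamma^H\ge1/4$. This gives $G\ge H/128$ and $N_k\ge H\gamma^{H/2}\ge H/2$. The assumption $\beta\ge16/H^2$ then gives $\ell_k\ge8$ and $\tau=(1-\alpha)/\beta\le H/16$. Consequently,

$$u_k\ge H(1-e^{-8})-\tfrac H{16}\log2\ge\tfrac78H.$$

The true value at $s_0$ is

$$V^{\pi_j}(s_0)=cH+p_j\gamma^{k+1}\big(u_j-\tfrac58H\big)-\tau\,\mathrm{kl}(p_j),$$

and $\mathrm{kl}(p_{k+1})\ge\mathrm{kl}(p_k)$. Therefore, by (16),

$$
\begin{aligned}
\frac{V^{\pi_{k+1}}(s_0)-V^{\pi_k}(s_0)}{\gamma^{k+1}}
&\le p_{k+1}(u_{k+1}-u_k)-(p_k-p_{k+1})\frac H4\\
&\le p_{k+1}\,\beta H^2\alpha^k\Big(e^{-8}-\frac1{1024}\Big)<0.\qquad∎
\end{aligned}
$$

### Proof of Corollary 9

If $\sigma\ge2000H^2+4\tau H$, then $1-\alpha\le1/(4H)$. Hence $\kappa\ge1/(2H)$ and $\beta\le1/(2000H^2)\le\kappa^2/500$, so Theorem 6 applies.

Conversely, by Theorem 8 a safe pair has $\alpha\ge\sqrt\gamma$ and $\beta<16/H^2$. Then $\sigma=\alpha/\beta\ge H^2/23$, and

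$$\sigma\ge\frac{\sqrt\gamma}{1-\sqrt\gamma}\,\tau=\sqrt\gamma(1+\sqrt\gamma)\,\tau H\ge\tau H.\qquad∎$$

### Proof of Theorem 10

We keep the terminology of the proof of Theorem 8. Let $n=\lceil H\rceil$. At $s_0$:

- Action $0$ pays $1/16$ and leads to a $1/16$-sink.
- Action $1$ pays nothing and passes through $n-1$ passive zero-reward states to a $1$-sink.

Under every $\pi_k$, their true values are $H/16$ and $\gamma^nH\ge H/8$.

With $V_0=0$ and $k<n$, we have $Q_k(s_0,1)=0$ and

$$Q_k(s_0,0)=\frac1{16}\sum_{t\le k}\gamma^t\in\Big[\frac{k+1}{64},\ \frac H{16}\Big].$$

Thus $\pi_n(0|s_0)=S(\ell)$, where $\ell=\beta\sum_{k<n}\alpha^{n-1-k}Q_k(s_0,0)$.

Since $\alpha^{n-1}\ge\gamma^{H/2}\ge1/2$ and $\beta H^2\le1/500$, we have $\beta H^2/256\le\ell\le1$. On $[0,1]$, $S(\ell)-1/2\ge\ell/5$. The regularization penalty vanishes for $\pi_0$ and is nonnegative for $\pi_n$. Hence

$$V^{\pi_0}(s_0)-V^{\pi_n}(s_0)\ge\frac\ell5\cdot\frac H{16}\ge\frac{\beta H^3}{20480}\ge2^{-15}\beta H^3.\qquad∎$$
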